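# Discriminative vs. Generative Classifiers: Sharp Rates and the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Naïve Bayes and logistic regression form the classical generative–discriminative pair. Extending Ng and Jordan (2001), Zheng et al. (2023) proved that with $n$ features and $K$ classes they approach their asymptotic errors after $O(\log n)$ and $O(n)$ samples respectively. We determine the rates under the assumptions of their naïve Bayes theorem. Let $\beta$ be the KL separation of the classes per feature and $\rho_1$ the smallest class probability. Smoothed naïve Bayes needs $\Theta(\log(K/\delta)/(\rho_1\beta^2))$ samples at confidence $1-\delta$, with no dependence on $n$. Logistic regression with bounded intercepts needs $\Omega(n)$ samples on an explicit distribution satisfying the same assumptions, so the gap is $\Theta(1)$ versus $\Theta(n)$. When the bound on the intercepts is lifted, logistic regression also becomes dimension-free and reaches error $\epsilon$ with $\widetilde O(1/(\beta\epsilon))$ samples. Neither classifier is optimal. For a fixed number of balanced classes, the minimax sample complexity is $\Theta(\log(1/\epsilon)/\beta)$, and a regularized discriminant rule attains it.

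## 1. Introduction

Linear classifiers are often trained on a few labeled examples with many features, as in the linear evaluation of pre-trained models. The usual guide to choosing between a generative and a discriminative classifier is the analysis of Ng and Jordan (2001). Zheng et al. (2023) extended it to multiclass problems and to the logistic loss. Their main result is that $O(\log n)$ samples suffice for naïve Bayes and $O(n)$ for logistic regression.

Both statements are upper bounds. The accompanying $\Omega(n)$ lower bound is a worst case over all distributions, whereas the naïve Bayes bound requires well-separated classes. These results therefore leave open how the two methods compare on the same distributions.

In Section 3, we improve this theory in three respects. First, we remove $\log n$ from the naïve Bayes bound and prove a matching lower bound. Second, we prove upper and lower bounds for logistic regression under the same assumptions. They are governed by the effective dimension $\min\{n,(1+W^2n/B^2)/\beta\}$, where $W$ bounds the weights and $B$ the intercepts. Third, we find the optimal rate over all learners. Section 4 discusses the implications.

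**Table 1.** Worst-case samples needed for expected excess error $\epsilon$, with a fixed number of balanced classes and large $n$. The lower bound in the third row is for $K=2$, and the tilde hides one factor $\log(1/\epsilon)$.

| Classifier | Zheng et al. (2023) | This paper |
|---|---|---|
| Naïve Bayes (smoothed) | $O(\log n)$ | $\Theta(\beta^{-2}\log(1/\epsilon))$ |
| Logistic regression, $W$ and large $B$ fixed | $O(n)$ | $\Theta(n)$ for fixed small $\beta,\epsilon$ |
| Logistic regression, $B=W\sqrt n$ | $O(n)$ | $\widetilde\Theta(\beta^{-1}\epsilon^{-1})$ |
| Best learner | not studied | $\Theta(\beta^{-1}\log(1/\epsilon))$ |

## 2. Preliminaries

The label $y$ lies in $\{1,\dots,K\}$ with $K\ge2$. The input $x$ lies in $\{0,1\}^n$ (discrete case) or $[0,1]^n$ (continuous case). The training set has $m$ i.i.d. examples, of which $N_k$ have label $k$. We write $R(h)$ for the zero-one risk and
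$$\pi_k=\mathbb P(y=k),\qquad \mu_k=\mathbb E[x\mid y=k],\qquad \sigma_i^2=\mathbb E\,\mathbb V(x_i\mid y).$$

Positive constants $c,C$ may change from line to line. They depend only on the parameters $\lambda$ and $\rho_2$ introduced below. In results on logistic regression they may also depend on $K$.

### 2.1 Discriminative vs. Generative Classifiers

Let $p(x_i\mid k)$ be the Bernoulli$(\mu_{ki})$ mass function in the discrete case and the $\mathcal N(\mu_{ki},\sigma_i^2)$ density in the continuous case. These are fitted models: the true features may be dependent and non-Gaussian. Define
$$L_{kj}(x)=\frac1n\sum_{i=1}^n\log\frac{p(x_i\mid k)}{p(x_i\mid j)},\qquad \Delta_\infty(x,k,j)=nL_{kj}(x)+\log\frac{\pi_k}{\pi_j}.$$
Population naïve Bayes, $h_{Gen,\infty}$, predicts a class $k$ with $\Delta_\infty(x,k,j)\ge0$ for all $j$.

The empirical versions $\Delta_m$ and $h_{Gen,m}$ use $\hat\pi_k=(N_k+\lambda)/(m+K\lambda)$ for a fixed $\lambda>0$, together with the following estimates.

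- **Discrete case.** $\hat\mu_{ki}=(\#\{x_i=1,y=k\}+\lambda)/(N_k+2\lambda)$. Zheng et al. have $K\lambda$ in this denominator. Our upper bounds hold for that choice by the same proofs, with constants depending on $K$.
- **Continuous case.** $\hat\mu_{ki}$ is the class average (or $1/2$ if $N_k=0$), and $\hat\sigma_i^2=\frac1m\sum_t(x_{ti}-\hat\mu_{y_ti})^2$. The fitted variance is $\max\{\hat\sigma_i^2,1/m\}$. This floor is our addition, and Proposition 3.1 determines what happens without it.

Logistic regression uses the class
$$\mathcal H_{lin}=\{h:\ h_k(x)=w_k^\top x+b_k,\ \|w_k\|_2\le W,\ |b_k|\le B\}$$
and the loss $\log\sum_j e^{h_j(x)-h_y(x)}$, whose risk is $R_{\log}$. We let $h_{Dis,m}$ and $h_{Dis,\infty}$ be any empirical and population minimizers over $\mathcal H_{lin}$. The bounds $W,B\in(0,\infty)$ may depend on $n$. The margin of $h$ at $(x,y)$ is $\min_{j\ne y}(h_y(x)-h_j(x))$.

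### 2.2 Margin Bounds

We use the following known result.

**Lemma 2.1.** Let $\phi\in\mathbb R^p$ be random with $\|\phi\|_2\le1$, and let $\mathbb P_m$ be the empirical measure of $m$ independent copies. Fix $r\ge1$ and put $d_0=\min\{p,r^2\}$. With probability at least $1-\delta$, every $v$ with $\|v\|_2\le r$ satisfies
$$\mathbb P(v^\top\phi\le0)\le C\Big(\mathbb P_m(v^\top\phi\le1)+\frac{d_0}m\log\Big(e+\frac m{d_0}\Big)+\frac{\log(e/\delta)}m\Big).$$

For $d_0=p$ this is the relative VC inequality (Boucheron et al., 2005, Theorem 5.1) with Sauer's lemma. For $d_0=r^2\le m$ it is Theorem 2 of Larsen and Schalburg (2025) at margin $1/r$. Their square-root term is absorbed using $\sqrt{Lu\log(e/L)}\le L+u\log(e/u)$ for $L,u\in(0,1]$. For $d_0>m$ the bound is trivial.

## 3. Theory

Section 3.1 treats naïve Bayes (Theorem 3.2) and logistic regression (Theorems 3.3 and 3.4). Section 3.2 treats arbitrary learners (Theorem 3.5).

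### 3.1 On Multiclass Naïve Bayes vs. Logistic Regression

**Naïve Bayes.** Our assumptions are numbered as in Zheng et al. (2023). The first two exclude degenerate classes and features.

**Assumption 3.1.** $\pi_k\ge\rho_1>0$ for all $k$.

**Assumption 3.2.** For some $\rho_2>0$ and all $i,k$, we have $\mu_{ki}\in[\rho_2,1-\rho_2]$ in the discrete case, and $\sigma_i^2\ge\rho_2$ in the continuous case.

The earlier proofs estimate every coordinate accurately, which costs $\log n$ samples. Only the average error over coordinates matters, and smoothing limits the effect of the few badly estimated ones.

**Theorem 3.1** (Proof in Appendix B.1). Under Assumptions 3.1 and 3.2, for every $\tau\in(0,1]$, with probability at least $1-CKe^{-c\rho_1\tau^2m}$,
$$\sup_x\max_{k,j}|\Delta_m(x,k,j)-\Delta_\infty(x,k,j)|\le\tau n .$$
On this event, $R(h_{Gen,m})\le R(h_{Gen,\infty})+\mathbb P\big(\min_{j\ne y}|\Delta_\infty(x,y,j)|\le\tau n\big)$.

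The next two assumptions make the last probability small.

**Assumption 3.3.** For some $\beta\in(0,1]$ and all $k\ne j$,
$$D_{kj}:=\frac1n\sum_i \mathrm{KL}\big(p(x_i\mid k)\,\|\,p(x_i\mid j)\big)\ge\beta.$$

**Assumption 3.4.** $\mathbb V(L_{kj}(x)\mid y=l)\le\alpha/n$ for all $k,j,l$.

Zheng et al. impose a stronger form of Assumption 3.3, namely $|D_{lk}-D_{lj}|=\Omega(1)$ for all $l$ and all $k\ne j$. The two forms coincide for $K=2$. Throughout, we write
$$\eta=\frac{\alpha}{\beta^2n}.$$
They take $\beta=\Omega(1)$ and $\alpha=O(n^{r-1})$ with $r<2$, so $\eta\to0$ in their setting.

For lower bounds, call a distribution *admissible* if it satisfies Assumptions 3.1–3.4 with $\rho_2=1/48$ and with $\alpha$ at most an absolute constant.

**Theorem 3.2** (Results for naïve Bayes, proof in Appendix B.2). Suppose that $\beta n\ge4\log(1/\rho_1)$. The following hold in both the discrete and the continuous case.

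(a) Under Assumptions 3.1–3.4, we have $R(h_{Gen,\infty})\le4K\eta$ and, for every $m$,
$$\mathbb P\big(R(h_{Gen,m})>4K\eta\big)\le CKe^{-c\rho_1\beta^2m}.$$

(b) If $\rho_1\le1/K$, $\beta\le c$ and $\beta n\ge K$, there is an admissible distribution such that, for every $m\ge C\rho_1^{-1}\log K$,
$$\mathbb P\big(R(h_{Gen,m})\ge1/2\big)\ge c\min\{1,Ke^{-C\rho_1\beta^2m}\}.$$

Fix $\epsilon<1/2$ and small $\beta,\delta$, and let $n$ be large. The sample size beyond which naïve Bayes is guaranteed excess error at most $\epsilon$ with probability $1-\delta$ is then
$$\Theta\Big(\frac{\log(K/\delta)}{\rho_1\beta^2}\Big).$$
In the continuous case, this rate requires some smoothing of the variances. Without it, the exact order in $n$ is $\log n$.

**Proposition 3.1** (Proof in Appendix B.3). Without the variance floor, Theorems 3.1 and 3.2(a) hold with $Cne^{-cm}$ added to the failure probability. Conversely, for every even $n$ there is an admissible distribution with two balanced classes and $\beta=1$ on which the unfloored classifier has expected error at least $1/3$ whenever $3\le m\le\log_2n-3$.

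**Logistic Regression.** We keep the same assumptions and define
$$d=\min\Big\{n,\ \frac1\beta\Big(1+\frac{W^2n}{B^2}\Big)\Big\},\qquad \Gamma=\sqrt\beta\,\min\{W\sqrt n,B\}.$$
Here $d$ is the effective dimension, and $\Gamma$ measures the margin that $\mathcal H_{lin}$ is guaranteed to offer.

**Proposition 3.2** (Proof in Appendix B.4). Under Assumptions 3.1–3.4, both $R_{\log}(h_{Dis,\infty})$ and $R(h_{Dis,\infty})$ are at most $C(e^{-c\Gamma}+\Gamma\eta)$.

Zheng et al. derive their $O(n)$ bound from a separate assumption of small approximation error (their Assumption 3.5). By Proposition 3.2, that assumption follows from the other four when $W$ and a large $B$ are fixed and $n\to\infty$.

**Theorem 3.3** (Upper bound for logistic regression, proof in Appendix B.4). Under Assumptions 3.1–3.4,
$$\mathbb E R(h_{Dis,m})\le C\Big(\frac dm\log\Big(e+\frac md\Big)+e^{-c\Gamma}+\min\{m,e^\Gamma\}\,\eta\Big).$$

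Suppose that $\Gamma\ge C\log(1/\epsilon)$ and take $m=\lceil C(d/\epsilon)\log(e/\epsilon)\rceil$. When $\beta,\epsilon$ are fixed and $\eta\to0$, the last term vanishes in two regimes. If $W$ and $B$ are fixed, then $\Gamma$ is bounded and $m=O(n)$. If $B\ge W\sqrt n$, then $d\le2/\beta$ and $m=O(1)$.

**Theorem 3.4** (Lower bounds for logistic regression, proof in Appendix B.5).

(a) For every $K$ and every multiple $n$ of $2^K-1$, there is an admissible distribution with balanced classes, conditionally independent binary features and $\beta=2^{-K-1}$ that has the following property. For all $W,B$ and all $m$ with
$$C\le m\le \frac{c\,W^2n}{(1+W+B)^2},$$
we have $R(h_{Dis,m})\ge 3/(4K)$ with probability at least $0.9$. The distribution also satisfies the stronger form of Assumption 3.3.

(b) Let $K=2$, let $n\ge16$ be a power of two, and suppose that $\beta\le1/6$, $\epsilon\le1/22$ and $\Gamma\ge C\log(1/\epsilon)$. For every $1\le m\le cd/\epsilon$ there is an admissible balanced distribution, in the continuous case, with
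$$\mathbb E R(h_{Dis,m})\ge R(h_{Dis,\infty})+\epsilon.$$

Fix $W$ and a large $B$, and let $n$ be large. The distribution in (a) then meets Assumptions 3.1–3.5 of Zheng et al., and Proposition 3.2 gives $R(h_{Dis,\infty})\le1/(4K)$. **On this one distribution, naïve Bayes approaches its asymptotic error with $O(1)$ samples, while logistic regression needs $\Omega(n)$.**

### 3.2 The Minimax Rate

Naïve Bayes pays $\beta^{-2}$ because noise shared by many features does not average out over the features. The following rule $h_{Reg,m}$ learns to suppress such noise. It runs in polynomial time and knows $\rho_2$, but not $\beta$.

The slope of $L_{kj}$ is proportional to $S_{kj}^{-1}(\mu_k-\mu_j)$, where $S_{kj}$ is diagonal. Its $i$-th entry is $\sigma_i^2$ in the continuous case. In the discrete case it is
$$\Big(\int_0^1\frac{dt}{r_t(1-r_t)}\Big)^{-1},\qquad r_t=t\mu_{ki}+(1-t)\mu_{ji}.$$

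**Definition 3.1** (Regularized discriminant rule).

1. On the first half of the sample, compute the estimates of Section 2.1. Clip $\hat\mu_{ki}$ to $[\rho_2,1-\rho_2]$ in the discrete case, or $\hat\sigma_i^2$ to $[\rho_2,1/4]$ in the continuous case. Plug them in to obtain $\hat S_{kj}$.
2. Let $N$ be the largest integer such that every class has at least $3N+1$ examples in the second half. If $N<1$, predict arbitrarily.
3. For $k<j$, pair the first $3N+1$ of these examples from class $k$ with those from class $j$. Let $o$ be the midpoint of the first pair. Call the differences within the other pairs (class $k$ minus class $j$) $v_t,v_t',v_t''$ for $t\le N$. Set
$$\xi_t=v_t'-v_t'',\qquad A_t=\hat S_{kj}+\frac1n\sum_{s<t}\xi_s\xi_s^\top,\qquad \hat w=\frac1N\sum_{t=1}^NA_t^{-1}v_t .$$
4. Class $k$ beats $j$ at $x$ if $\hat w^\top(x-o)>0$, and otherwise $j$ beats $k$. Predict a class that beats all others, or arbitrarily if there is none.

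**Theorem 3.5** (Minimax rate, proof in Appendix C). The following hold in both the discrete and the continuous case.

(a) Under Assumptions 3.1–3.4, $\ \mathbb E R(h_{Reg,m})\le CK\big(e^{-c\rho_1\beta m}+m\eta\big)$.

(b) Let $\beta\le1/8$. For infinitely many $n$, for every $m$ and every learner $\hat h$, some admissible balanced distribution has $\mathbb E R(\hat h)\ge\frac13e^{-32\beta m/K}$.

For balanced classes, $\epsilon\le1/(2K)$ and $n\to\infty$, the minimax sample complexity is therefore $\Theta(K\beta^{-1}\log(1/\epsilon))$.

## 4. Implications

### 4.1 The Source of the Dimension Gap

When $\rho_2$ is fixed, the linear dependence on $n$ comes from the intercept constraint. Logistic regression can fit the noise in $m$ examples with margin of order $W\sqrt{n/m}$. If two class means lie on a ray from the origin, the signal separating them gives a margin of order only $B$. Fitting the noise is then preferred until $m$ is of order $W^2n/B^2$.

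This does not conflict with the simulation of Zheng et al. Their feature variances differ by a factor of $n$, whereas bounded features and Assumption 3.2 limit that ratio to $1/(4\rho_2)$.

### 4.2 On the "Two Regimes" Phenomenon

With $B\ge W\sqrt n$ and two balanced classes, the worst-case sample sizes are $\Theta(\beta^{-2}\log(1/\epsilon))$ for naïve Bayes and $\widetilde\Theta(1/(\beta\epsilon))$ for logistic regression. Up to the logarithm, naïve Bayes is faster when $\epsilon\ll\beta$. Logistic regression is faster when $\epsilon\gg\beta$, which reverses the classical ordering.

## 5. Related Work

### 5.1 Discriminative vs. Generative Learning

The comparison goes back to Efron (1975). Our setting, and the reduction from risk to score differences, come from Ng and Jordan (2001) and Zheng et al. (2023). Work on $\mathcal H$-consistency, such as Mao et al. (2023), concerns the passage from surrogate risk to zero-one risk. We use margins for that step.

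Abbeel et al. (2005) removed a logarithmic dependence on the number of variables when graphical models are learned in KL divergence per variable. Theorem 3.1 applies the same averaging principle to classification scores, uniformly in $x$ and with a sub-Gaussian tail.

### 5.2 High-Dimensional Classification

Bickel and Levina (2004) analyzed naïve Bayes for Gaussian classes with well-conditioned covariance. Hall et al. (2005) and Chatterji and Long (2021) showed that few samples can suffice when the noise vectors are nearly orthogonal. We use that geometry in Theorem 3.4(a), but our upper bounds do not assume it.

The closest dimension-free result is that of Aoshima and Yata (2014) for a bias-corrected distance classifier. For bounded features, and under an analogue of Assumption 3.4, its error bound becomes $O(1/(\beta^2m))+o(1)$. Aoshima and Yata (2019) improve that classifier by removing a fixed number of covariance spikes, and Nakayama (2026) studies support vector machines under spiked models.

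Definition 3.1 shares the aim of suppressing spikes but assumes no spectral model. It combines regularized discriminant analysis (Friedman, 1989) with online-to-batch averaging (Cesa-Bianchi et al., 2004).

### 5.3 Lower Bounds

Ng (2004) proved an $\Omega(n)$ lower bound for rotation-invariant learners when few features are relevant. In Theorem 3.4(a), a constant fraction of the features distinguishes every pair of classes. Theorems 3.4(b) and 3.5(b) adapt the unseen-point argument of Ehrenfeucht et al. (1989). The former also uses the standard fact that $\ell_2$-constrained solutions lie in the span of the data, a limitation studied by Dereziński and Warmuth (2014).

## 6. Conclusion

Under the assumptions behind the $O(\log n)$ versus $O(n)$ comparison, the true gap is $\Theta(1)$ versus $\Theta(n)$, and it disappears when the intercepts are free. The optimal learner improves on both classifiers.

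Some gaps remain. We have not optimized the dependence on $\rho_2$, or the dependence on $K$ for logistic regression. The bounds for logistic regression differ by a factor $\log(1/\epsilon)$, and the lower bound in all parameters is proved only for two classes with continuous features.

## Appendix A. Notation and Basic Facts

Put $M=\rho_1m$, so that $M\le m/K$. We use the normalized inner product $\langle u,v\rangle=u^\top v/n$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$.

The function $L_{kj}$ equals $\langle\theta_{kj},x\rangle$ plus a constant, where $\theta_{kj}=S_{kj}^{-1}(\mu_k-\mu_j)$. Because it is affine, $\mathbb E[L_{kj}\mid y=k]=L_{kj}(\mu_k)=D_{kj}$. The diagonal entries of $S_{kj}$ lie in $[\rho_2/2,1/4]$. Hence $Q_{kj}:=\langle\theta_{kj},\mu_k-\mu_j\rangle$ satisfies
$$Q_{kj}=D_{kj}+D_{jk}\ge2\beta,\qquad 4Q_{kj}\le\|\theta_{kj}\|^2\le2Q_{kj}/\rho_2. \tag{1}$$
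Pinsker's inequality in the discrete case, and $\sigma_i^2\le1/4$ in the continuous case, give
$$D_{kj}\ge2\|\mu_k-\mu_j\|^2. \tag{2}$$
Each of the $n$ summands of $nL_{kj}$ is bounded by $C$. If they are independent given $y$, then $\alpha\le C$.

## Appendix B. Proofs of Section 3.1

### B.1 Proof of Theorem 3.1

**Lemma B.1.** Let $Z_1,\dots,Z_n$ be arbitrarily dependent, with $\mathbb P(|Z_i|>t)\le Ae^{-at^2}$ for all $t>0$. For every probability vector $q$,
$$\mathbb P\Big(\sum_iq_iZ_i^2\ge t^2\Big)\le(1+A)e^{-at^2/2}.$$

*Proof.* Integrating the tail gives $\mathbb Ee^{aZ_i^2/2}\le1+A$. By convexity, the same bound holds with $\sum_iq_iZ_i^2$ in place of $Z_i^2$. Apply Markov's inequality. ∎

**Lemma B.2.** Let $M\ge C$. Then $\mathbb P(|\hat\mu_{ki}-\mu_{ki}|>t)\le Ce^{-cMt^2}$ for all $t>0$. In the continuous case, the same bound holds for $|\hat\sigma_i^2-\sigma_i^2|$, and $\mathbb P(\hat\sigma_i^2<\rho_2/2)\le Ce^{-cm}$.

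*Proof.* We may assume $t\le1$. Given the labels, Hoeffding's inequality bounds the tail of the unsmoothed mean by $2e^{-2N_kt^2}$. Smoothing moves the mean by at most $\lambda/N_k$, so the conditional tail of $\hat\mu_{ki}$ is at most $Ce^{-cN_kt^2}$. Since $\mathbb P(N_k<M/2)\le e^{-M/8}$, the first claim follows.

For the variance, write
$$\hat\sigma_i^2=\frac1m\sum_s(x_{si}-\mu_{y_si})^2-\frac Um,\qquad U=\sum_kN_k(\hat\mu_{ki}-\mu_{ki})^2.$$
The first term averages i.i.d. variables in $[0,1]$ with mean $\sigma_i^2$, so Hoeffding's inequality applies to it. Given the labels, the summands of $U$ are independent, and integrating their tails gives $\mathbb Ee^U\le3^K$. By Jensen's inequality $\mathbb Ee^{U/K}\le3$, so $\mathbb P(U>mt)\le3e^{-Mt}$. This proves the second claim. The third follows from $\mathbb P(U>m\rho_2/4)\le3^Ke^{-m\rho_2/4}$ and $K\le m/M$. ∎

*Proof of Theorem 3.1.* We may assume $M\tau^2\ge C$, since otherwise the claim is vacuous. Fix $k$, and let $Z_i$ be the supremum over $x_i$ of the absolute error in $\log p(x_i\mid k)$. In the continuous case we omit the Gaussian normalizing factor, which cancels between classes.

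Call $i$ *good* if $|\hat\mu_{ki}-\mu_{ki}|\le\rho_2/2$ in the discrete case, or if $\hat\sigma_i^2\ge\rho_2/2$ in the continuous case.

*Good coordinates.* Here the floor is inactive and the score is $C$-Lipschitz in its parameters. By Lemma B.2, $Z_i1_{\rm good}$ has tail at most $Ce^{-cMt^2}$. Lemma B.1 and the Cauchy–Schwarz inequality give $\frac1n\sum_iZ_i1_{\rm good}\le\tau/8$, except with probability $Ce^{-cM\tau^2}$.

*Bad coordinates.* In the continuous case the floor gives $Z_i\le Cm$, so $\mathbb E[Z_i1_{\rm bad}]\le Cme^{-cm}$. In the discrete case smoothing gives $Z_i\le C(1+N_k)$, so $\mathbb E[Z_i1_{\rm bad}]\le C\,\mathbb E[(1+N_k)e^{-cN_k}]$. Both bounds are at most $Ce^{-cM}$. By Markov's inequality and $1/\tau\le\sqrt M$, we have $\frac1n\sum_iZ_i1_{\rm bad}\le\tau/8$, except with probability $Ce^{-cM}$.

*Priors.* Both $\lambda/(\pi_km)$ and $K\lambda/m$ are at most $\lambda/M\le c\tau$. The multiplicative Chernoff bound gives $|\log(\hat\pi_k/\pi_k)|\le\tau/4$, except with probability $2e^{-cM\tau^2}$.

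A union bound over $k$ makes every class score accurate to $\tau n/2$, which proves the first claim. For the second, suppose that $h_{Gen,\infty}$ is correct at $(x,y)$ and $|\Delta_\infty(x,y,j)|>\tau n$ for all $j\ne y$. Then all $\Delta_m(x,y,j)$ with $j\ne y$ are positive, so $h_{Gen,m}$ is correct too. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.3.** The average $\bar\varsigma$ of $N$ independent uniform signs satisfies $\mathbb P(\bar\varsigma\ge u)\ge(3/32)^{1+8Nu^2}$ for $0<u\le1/2$.

*Proof.* Let $S$ be a sum of $b$ signs. The Paley–Zygmund inequality for $S^2$ and symmetry give $\mathbb P(S\ge\sqrt b/2)\ge3/32$. If $b\le1/(4u^2)$, then $\sqrt b/2\ge ub$. Split the $N$ signs into at most $1+8Nu^2$ blocks of such sizes. ∎

*Proof of (a).* Apply Theorem 3.1 with $\tau=\beta/4$. On its event, either classifier can err at $(x,y)$ only if $\Delta_\infty(x,y,j)\le\beta n/4$ for some $j\ne y$. Since $\log(\pi_y/\pi_j)\ge-\beta n/4$, this forces $L_{yj}(x)\le\beta/2$. By Chebyshev's inequality, that event has probability at most $4\eta$ for each $j$. ∎

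*Proof of (b).* Let $\pi_k=\rho_1$ for $k<K$. Choose a power of two $q\in[K,2K)$ and a multiple $n'$ of $q$ in $[4\beta n,8\beta n]$. For small $\beta$ we have $n'\le n/2$. Take orthogonal vectors $a_1,\dots,a_K\in\{\pm1\}^{n'}$, obtained by repeating Hadamard vectors.

In class $k$, the first $n'$ features are independent bits with means $\frac12+\frac14a_{ki}$. All remaining features equal one further independent fair bit $b$. By (2), $D_{kj}\ge n'/(4n)\ge\beta$. The copies of $b$ do not enter $L_{kj}$, so the distribution is admissible.

Apply Theorem 3.1 with $\tau=1$ to the first $n'$ features, and the Chernoff bound to the counts. Since $M\ge C\log K$, the following hold with probability at least $1/2$:

- $N_k\in[\pi_km/2,\,2\pi_km]$ for all $k$;
- the first $n'$ features and the priors together contribute at most $C_0\beta n$ in absolute value to every $\Delta_m(x,k,j)$.

Condition on labels and first $n'$ features with these properties. Put $t=3C_0\beta$, which is at most $1/16$ for small $\beta$. Let $\hat q_k$ be the estimated mean of $b$ in class $k$. These estimates are conditionally independent. As $N_k\ge2\lambda$, smoothing shrinks $\hat q_k-\frac12$ by a factor of at most two. Lemma B.3 with $u=8t$ shows that the event
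$$\hat q_K\le\tfrac12\quad\text{and}\quad \hat q_j\ge\tfrac12+2t\ \text{ for some }j<K$$
has probability at least $c\min\{1,Ke^{-CM\beta^2}\}$. On this event, consider a test label $y$. Note that the fitted variance of $b$ is at most $1/4$.

Suppose first that $\hat q_y\le\frac12+t$ and the test bit is $1$. Each copy of $b$ then favors $j$ over $y$ by at least $t$. Indeed, the gain is at least $\log\frac{1/2+2t}{1/2+t}$ in the discrete case, and at least $2[(\frac12-t)^2-(\frac12-2t)^2]$ in the continuous case.

Suppose instead that $\hat q_y>\frac12+t$ and the test bit is $0$. Each copy then favors $K$ over $y$ by at least $\log\frac{1/2}{1/2-t}\ge t$ or $2[(\frac12+t)^2-\frac14]\ge t$, respectively.

In either case the total gain is at least $tn/2>C_0\beta n$. Every class is therefore misclassified for one of the two values of $b$, and the risk is at least $1/2$. ∎

### B.3 Proof of Proposition 3.1

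We may assume $M\ge C$ for the first claim. By Lemma B.2, the floor is active in some coordinate with probability at most $Cne^{-cm}$. Otherwise the two classifiers coincide.

For the converse, make the features independent given the label. The first $n/2$ are uniform on $[0,\frac12]$ in class 1 and on $[\frac12,1]$ in class 2. The others are $x_i=b_i/2+sU_i$, where $b_i$ is a fair bit, $U_i$ is uniform on $[0,1]$, and $s\in(0,\frac12]$. Then $\sigma_i^2\ge1/48$ and $D_{12}=D_{21}=3$, so the distribution is admissible.

Call $i>n/2$ *spurious* if, on the training set, $b_i$ is constant on each class and differs between the classes. With probability at least
$$\tfrac34\big(1-(1-2^{-m})^{n/2}\big)\ge\tfrac34(1-e^{-4})>\tfrac23,$$
both classes appear and a spurious coordinate exists. Work on this event.

Coordinate $i$ contributes
$$\frac{(\hat\mu_{2i}-\hat\mu_{1i})\big(x_i-(\hat\mu_{1i}+\hat\mu_{2i})/2\big)}{\hat\sigma_i^2}$$
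to $\Delta_m(x,2,1)$. Multiply by $s^2$ and let $s\to0$, keeping all the underlying random variables fixed.

A spurious coordinate has limit $\pm1/(8\hat v_i)$, where $\hat v_i$ is the pooled empirical variance of $U_i$. Every other coordinate has limit zero: either $\hat\sigma_i^2$ has a positive limit, or $b_i$ is constant on the whole sample and the numerator is $O(s)$.

Given the labels and bits, the $\hat v_i$ are independent, positive and atomless, because $m\ge3$. Thus $s^2\Delta_m$ almost surely has a nonzero limit, and this limit is independent of the test label. By bounded convergence, the expected error on our event tends to $1/2$. A sufficiently small $s$ works for all of the finitely many $m$ in the stated range. ∎

### B.4 Proofs of Proposition 3.2 and Theorem 3.3

We first construct a hypothesis with a large margin.

**Lemma B.4.** There are $h^*\in\mathcal H_{lin}$, a number $\gamma=c\Gamma\le\Gamma/2$, and a function $Z(x,y)\ge0$ with $\mathbb EZ^2\le C\eta$, such that the logistic loss of $h^*$ is everywhere at most $Ke^{-2\gamma}+\gamma(Z-1)_+$.

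*Proof.* For $k<j$ let $e_{kj}=\theta_{kj}/\|\theta_{kj}\|$. By (1) and Assumption 3.4,
$$\langle e_{kj},\mu_k-\mu_j\rangle\ge\sqrt{\rho_2\beta},\qquad \mathbb V(\langle e_{kj},x\rangle\mid y)\le\beta\eta .$$
Let $u=\sum_{k<j}\zeta_{kj}e_{kj}$, with independent coefficients uniform on $[-1,1]$, and put $g=\sqrt{\rho_2\beta}/K^2$. Conditioning on all coefficients except $\zeta_{kj}$ gives $\mathbb P(|\langle u,\mu_k-\mu_j\rangle|<g)\le K^{-2}$. We can therefore fix $u$ so that the numbers $t_k=\langle u,\mu_k\rangle$ are $g$-separated. Relabel the classes so that these numbers increase, and set
$$h_k^*(x)=\frac{\min\{W\sqrt n,B\}}{K^3}\sum_{l<k}\Big(\langle u,x\rangle-\frac{t_l+t_{l+1}}2\Big).$$
Since $\|u\|\le K^2$, we have $h^*\in\mathcal H_{lin}$. Its margin is at least
$$\frac{\min\{W\sqrt n,B\}}{K^3}\Big(\frac g2-K|\langle u,x-\mu_y\rangle|\Big)=\gamma(3-Z),$$
where $\gamma=\sqrt{\rho_2}\,\Gamma/(6K^5)$ and $Z=6K|\langle u,x-\mu_y\rangle|/g$. The variance bound above gives $\mathbb EZ^2\le C\eta$. Finally, $z\mapsto\log(1+Ke^{-z})$ is decreasing and 1-Lipschitz, and its value at $2\gamma$ is at most $Ke^{-2\gamma}$. ∎

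*Proof of Proposition 3.2.* Since $(Z-1)_+\le Z^2$, we have $R_{\log}(h_{Dis,\infty})\le R_{\log}(h^*)\le Ke^{-2\gamma}+C\gamma\eta$. A misclassified point has logistic loss at least $\log2$. ∎

*Proof of Theorem 3.3.* Let $F$ be the fraction of training points at which $h=h_{Dis,m}$ has margin at most $\gamma$. Each such point has loss at least $\log(1+e^{-\gamma})\ge e^{-\gamma}/2$. Comparing the empirical losses of $h$ and $h^*$ gives
$$F\le2Ke^{-\gamma}+\frac{2\gamma e^\gamma}m\sum_t(Z_t-1)_+ .$$
The last term has expectation at most $Ce^\Gamma\eta$, and it is nonzero with probability at most $Cm\eta$. As $F\le1$,
$$\mathbb EF\le2Ke^{-\gamma}+C\min\{m,e^\Gamma\}\eta. \tag{3}$$

Fix $k\ne j$, and let $b'$ be $b_k-b_j$ clipped to absolute value at most $2W\sqrt n+2\gamma$. Because $|(w_k-w_j)^\top x|\le2W\sqrt n$, clipping changes neither of the sets $\{h_k-h_j\le0\}$ and $\{h_k-h_j\le\gamma\}$. Apply Lemma 2.1 with
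$$\phi=\begin{cases}(x/\sqrt n,1,0)/\sqrt2,&y=k,\\(0,0,1)/\sqrt2,&y\ne k,\end{cases}\qquad v=\frac{\sqrt2}\gamma\big(\sqrt n(w_k-w_j),\,b',\,2\gamma\big).$$
Here $p=n+2$ and we may take $r=CW\sqrt n/\Gamma$, so $d_0\le Cd$. The left side of the lemma is $\mathbb P(y=k,\ h_k(x)\le h_j(x))$, and its empirical term is at most $F$. Integrate the tail in $\delta$, sum over $k\ne j$, and use (3). ∎

### B.5 Proof of Theorem 3.4

*Proof of (a).* Partition the coordinates into blocks $I_1,\dots,I_K$ with $|I_l|=2^{l-1}n/(2^K-1)$. Put $A_1=\emptyset$, $A_2=\{1,\dots,n\}$, and $A_k=I_k$ for $k\ge3$. The label is uniform. In class $k$, the features are independent bits with mean $3/4$ on $A_k$ and $1/4$ elsewhere. Their common variance is $\sigma^2=3/16$.

The divergence $D_{kj}$ is $|A_k\triangle A_j|/n$ multiplied by $\frac12\log3$ (discrete case) or $\frac23$ (continuous case). Distinct unions of blocks differ in size by at least $n/(2^K-1)$. This gives admissibility and the stronger form of Assumption 3.3.

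**Step 1: near-orthogonality.** Let $\xi_t=x_t-\mu_{y_t}$, and fix a small absolute constant $\kappa$. If $C\le m\le cn$, then with probability at least $0.9$ we have $N_1,N_2\in(1\pm\kappa)m/K$, and the Gram matrix of the vectors
$$\frac{\xi_t}{\sigma\sqrt n}\ \ (t\le m),\qquad \frac{\mathbf 1_{I_l}}{\sqrt{|I_l|}}\ \ (l\le K)$$
is within $\kappa$ of the identity in operator norm.

To see this, condition on the labels. The $n\times m$ matrix $\Xi$ with columns $\xi_t/\sigma$ has independent, centered, bounded entries of variance one. By Theorem 4.6.1 of Vershynin (2018), $\|\Xi^\top\Xi/n-I\|_{\rm op}\le C\sqrt{m/n}$ with probability at least $0.99$. The off-diagonal block has expected squared Frobenius norm $mK/n$, and the remaining block is the identity. The claim on the counts follows from Chebyshev's inequality.

Work on this event. Any list $r$ of prescribed Euclidean inner products with these $m+K$ vectors is realized by a vector of squared Euclidean norm at most $\|r\|_2^2/(1-\kappa)$. Put
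$$T=\{t:y_t\in\{1,2\}\},\qquad \gamma_0=2W\sigma\sqrt{n/|T|},\qquad \gamma_1=\gamma_0/0.9.$$

**Step 2: some hypothesis has all training margins at least $\gamma_1$.** Choose $u$ with $u^\top\mathbf 1_{I_l}=\frac45|I_l|/n$ for all $l$. Prescribe $u^\top\xi_t$ to be $-\frac65$ in class 1, $\frac25$ in class 2, and $0$ otherwise. Then $u^\top x_t$ is $-1$ in class 1, is $1$ in class 2, and lies in $[0,1]$ otherwise. For small $\kappa$ and $m\ge C$,
$$\|u\|_2^2\le\frac1{1-\kappa}\Big(\frac{16}{25n}+\frac{36N_1+4N_2}{25\sigma^2n}\Big)\le0.81\,\frac{|T|}{\sigma^2n}.$$
Hence $w_2=-w_1=\gamma_1u/2$ has Euclidean norm at most $W$.

For $k\ge3$, choose $u_k$ with $u_k^\top\mathbf 1_{I_k}=4$ and $u_k^\top\mathbf 1_{I_1}=-8$, orthogonal to the other block indicators and to all $\xi_t$. Then $u_k^\top x_t$ is $1$ in class $k$ and at most $-1$ otherwise. The vector $w_k=2\gamma_1u_k$ has Euclidean norm at most $CW/\sqrt m\le W$.

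With zero intercepts, this hypothesis has all training margins at least $\gamma_1$. The total training loss of $h_{Dis,m}$ is therefore at most $mKe^{-\gamma_1}$.

**Step 3: the minimizer has a large component along $\mathbf 1$.** For $h=h_{Dis,m}$ write $f(x)=h_2(x)-h_1(x)=w^\top x+b$, so that $\|w\|_2\le2W$ and $|b|\le2B$. Suppose that $|w^\top\mathbf 1|<8(B+W)$. Then $|f(\mu_1)|$ and $|f(\mu_2)|$ are at most $8(B+W)$. With $s_t=(-1)^{y_t}$, Step 1 gives
$$\frac1{|T|}\sum_{t\in T}s_tf(x_t)\le8(B+W)+\frac{2W}{|T|}\Big\|\sum_{t\in T}s_t\xi_t\Big\|_2\le8(B+W)+1.01\gamma_0=:\bar\gamma .$$
The loss at $t\in T$ is at least $\log(1+e^{-s_tf(x_t)})$. By Jensen's inequality, the total loss is at least $|T|e^{-\bar\gamma}/2$. Comparison with Step 2 yields $\gamma_1\le\bar\gamma+C$, and hence $0.1\gamma_0\le8(B+W)+C$. This contradicts $m\le cW^2n/(1+W+B)^2$.

**Step 4: one class is mostly misclassified.** We now have $|w^\top\mathbf 1|\ge8(B+W)$. Since $\mu_1=\frac14\mathbf 1$ and $\mu_2=\frac34\mathbf 1$, the values $f(\mu_1)$ and $f(\mu_2)$ have the same sign and magnitude at least $2W$. Also $\mathbb V(f(x)\mid y)\le\frac34W^2$. By Chebyshev's inequality, $f(x)$ has that sign with probability at least $13/16$ in both classes. Therefore $R(h)\ge13/(16K)$. ∎

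*Proof of (b).* Use uniform labels $y=\pm1$. The score $f(x)=w^\top x+b$ minimizes the binary logistic loss subject to $\|w\|_2\le2W$ and $|b|\le2B$. Let $N=\lceil22\epsilon m\rceil$, so that $N\le m$ and $N\le1+22cd$.

Both distributions below have $\alpha=0$, so $R(h_{Dis,\infty})\le\epsilon$ by Proposition 3.2. It suffices to prove $\mathbb ER(h_{Dis,m})\ge N/(11m)$. Below, $\varsigma$ is an independent uniform sign. We choose a large absolute constant $C_0$ first, and then a small $c$.

**Case 1: $W^2n\le C_0B^2$.** Here $N\le\min\{n/4-1,\ 1/(3\beta)\}$. Take Hadamard vectors $a_1,\dots,a_N\in\{\pm1\}^{n/4}$, orthogonal to each other and to $\mathbf 1$. In $\mathbb R^{n/2}$ define
$$r_j=(a_j,-a_j),\qquad u=\frac tN\sum_j(a_j,a_j),$$
with $t\in[\frac12,1]$ chosen below. Let $p=N/(2m)$. Set $z=yu$ with probability $1-p$, and $z=yr_j$ with probability $p/N$ for each $j$.

Let $\chi_i$ be $1$ on the first $n/4$ coordinates of $z$ and $3$ on the rest. Put
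$$x=\tfrac12\mathbf 1+\tfrac16(z+\varsigma g,\ z-\varsigma g),\qquad g_i=\sqrt{\chi_i-\mathbb E\mathbb V(z_i\mid y)}.$$
Then $x\in[0,1]^n$, and both copies of coordinate $i$ have pooled variance $\chi_i/36$.

Write $[a,a']=\frac2n\sum_ia_ia'_i/\chi_i$ and $\nu=\mathbb E[yz]$. Then $L_{+-}(x)=2[\nu,z]$, and orthogonality gives
$$[\nu,r_j]=\frac{(1-p)t+2p}{3N},\qquad[\nu,u]=\frac{2(1-p)t^2+pt}{3N}.$$
The first numerator minus the second is $3p/2>0$ at $t=\frac12$, and $2p-1\le0$ at $t=1$. Choose $t$ to make them equal. Then $yL_{+-}(x)$ is a constant, at least $1/(3N)\ge\beta$. So the distribution is admissible with $\alpha=0$. Since $\theta_{+-}\perp\mathbf 1$, we also have $y\,\theta_{+-}^\top x>0$ on the support.

It follows that $w$ lies in the span of the training inputs. Otherwise we could delete its orthogonal component and add a small positive multiple of $\theta_{+-}$, which would lower the loss.

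If $r_j$ was not drawn in training, then $(r_j,r_j)$ is orthogonal to all training inputs, and hence to $w$. On test points with $z=yr_j$, the score is then independent of $y$. Thus
$$\mathbb ER(h_{Dis,m})\ge\frac p2\Big(1-\frac1{2m}\Big)^m\ge\frac N{8m}.$$

**Case 2: $W^2n>C_0B^2$.** Here $\Gamma=\sqrt\beta B$, $\ N+1\le n-1$, and $N\Gamma^2\le B^2+44cW^2n$. Let $\mathbf 1,a_1,\dots,a_{n-1}$ be a Hadamard basis of $\mathbb R^n$. Independently of $y$, let $J$ take each value $j\le N$ with probability $1/m$, and the value $N+1$ otherwise. Put
$$x=(\tfrac12+ys)\mathbf 1+\tfrac14\varsigma a_J,\qquad s=\sqrt{\beta/32}.$$
Then $\sigma_i^2=1/16$, $D_{+-}=D_{-+}=\beta$ and $\alpha=0$.

Write $\omega_0=w^\top\mathbf 1$, $\omega_j=w^\top a_j/4$ and $g_y=y((\frac12+ys)\omega_0+b)$. The margin is $g_y+y\varsigma\omega_J$, and the norm constraint reads $\omega_0^2+16\sum_{j\ge1}\omega_j^2\le4W^2n$.

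Let $m_j$ count the training examples with $J=j$. Call $j\le N$ a *singleton* if $m_j=1$, and let $V$ be the number of singletons. Since $\mathbb EV=N(1-1/m)^{m-1}\ge N/e$, it suffices to show that $R(h_{Dis,m})\ge V/(4m)$.

If some $g_y<0$, the symmetry of $\varsigma$ gives risk at least $1/4$, and we are done. So assume $g_+,g_-\ge0$. Then $g_++g_-=2s\omega_0$ and $(\frac12-s)\omega_0\le2B$. This gives $0\le\omega_0\le8B$ and $g_\pm\le G:=3\Gamma$. If every singleton has $|\omega_j|>G$, the risk is at least $V/(2m)$. It remains to exclude a singleton $i$ with $|\omega_i|\le G$.

Suppose there is one. With $\psi(z)=1/(1+e^z)$, the KKT conditions give a multiplier $\kappa\ge0$ for the norm constraint such that
$$\kappa\,\omega_j=\sum_{t:J_t=j}y_t\varsigma_t\,\psi(g_{y_t}+y_t\varsigma_t\omega_j)\qquad(j\ge1).$$
For $j=i$ this gives $\kappa G\ge\psi(2G)\ge e^{-2G}/2$. Hence $\kappa>0$, the norm constraint is tight, and $\omega_j=0$ whenever $m_j=0$.

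For general $j$, multiply the equation by the sign of $\omega_j$ and drop the negative terms. This gives $\kappa|\omega_j|\le m_je^{-|\omega_j|}$. Combining the two bounds when $|\omega_j|>G$, we get $|\omega_j|\le2G+\log(e+2m_j)$ for every $j\ge1$.

The function $z\mapsto\log^2(e+z)$ is concave on $[0,\infty)$, and $\log(e+2m/N)\le C\log(1/\epsilon)\le C\Gamma$. Summing over $j\le N+1$ therefore gives
$$4W^2n\le64B^2+CN\Gamma^2\le(64+C)B^2+44Cc\,W^2n .$$
This is false for large $C_0$ and small $c$. ∎

## Appendix C. Proofs of Section 3.2

### C.1 Proof of Theorem 3.5(a)

The next lemma shows that, in any fixed direction, the averaged sampling error is of order $1/N$ rather than $1/\sqrt N$. This is what improves $\beta^{-2}$ to $\beta^{-1}$.

**Lemma C.1.** Let $v_t,v_t',v_t''$ for $t\le N$ be i.i.d. in $[-1,1]^n$ with mean $\bar v$. Define $A_t$ as in Definition 3.1, starting from a fixed $\hat S\succeq(\rho_2/2)I$. For every fixed $z$ with $\|z\|\le1$ and every $s>0$,
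$$\mathbb P\Big(\Big|\frac1N\sum_t\langle z,A_t^{-1}(v_t-\bar v)\rangle\Big|\ge s\Big)\le2e^{1-cNs}.$$

*Proof.* Put $a=2/\rho_2$, $C_1=a(1+4a)$, $u_t=A_t^{-1}z$ and $Y_t=\langle u_t,\xi_t\rangle^2$. The Sherman–Morrison formula gives
$$\langle z,A_t^{-1}z\rangle-\langle z,A_{t+1}^{-1}z\rangle=\frac{Y_t}{1+\langle\xi_t,A_t^{-1}\xi_t\rangle}\ge\frac{Y_t}{1+4a}.$$
Telescoping yields $\sum_tY_t\le C_1$ surely.

The vector $u_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Let $V_t$ be the variance of $\langle u_t,v_t\rangle$ given these variables, so that $\mathbb E[Y_t\mid\xi_{<t}]=2V_t$. As $e^{-r}\le1-r/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_t/C_1}\mid\xi_{<t}]\le e^{-V_t/C_1}$. Hence $\mathbb Ee^{\sum_t(V_t-Y_t)/C_1}\le1$, and so
$$\mathbb Ee^{\sum_tV_t/C_1}\le e.$$

Given all the $\xi_t$, the variables $X_t=\langle u_t,v_t-\bar v\rangle$ are independent and centered, with variances $V_t$ and $|X_t|\le2a\le\sqrt{C_1}$. Since $e^r\le1+r+r^2$ on $[-1,1]$,
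$$\mathbb Ee^{\pm\sum_tX_t/\sqrt{C_1}}\le\mathbb Ee^{\sum_tV_t/C_1}\le e .$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 3.5(a).* We may assume $M\ge C$. By the Chernoff bound, $N\ge cM$ except with probability $Ke^{-cM}$. Condition on second-half labels with this property, and on the test label $y$.

Fix a pair $k<j$ containing $y$, and drop its subscripts. Put $z=x-o$ and $T_t=A_t-\hat S$. Then $\|z\|\le1$. Since $\bar v=\mu_k-\mu_j=S\theta$,
$$\langle\hat w,z\rangle=\langle\theta,z\rangle+\frac1N\sum_t\Big\langle z,\ A_t^{-1}(v_t-\bar v)+A_t^{-1}(S-\hat S)\theta-A_t^{-1}T_t\theta\Big\rangle .$$
The mean of $\langle\theta,z\rangle$ is $Q/2$ if $y=k$ and $-Q/2$ if $y=j$. So $y$ can lose this comparison only if one of the following four errors has magnitude at least $Q/8$. Recall that $Q\ge2\beta$.

1. *The deviation of $\langle\theta,z\rangle$ from its mean.* Its variance is at most $2\alpha/n$, so the probability is at most $C\eta$.

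2. *The term with $v_t-\bar v$.* The pair $(\hat S,z)$ is independent of the differences. By Lemma C.1, the probability is at most $Ce^{-c\beta M}$.

3. *The term with $S-\hat S$.* By (1), its square is at most $CQ\sum_iq_i(S_{ii}-\hat S_{ii})^2$, where $q$ is the probability vector with $q_i\propto\theta_i^2$. The entries of $S$ are $C$-Lipschitz in the clipped parameters. By Lemmas B.1 and B.2, the sum reaches $cQ$ with probability at most $Ce^{-c\beta M}$.

4. *The term with $T_t$.* Since $0\preceq T_t\preceq A_t$, we have $\|A_t^{-1/2}T_t^{1/2}\|_{\rm op}\le1$. Therefore
$$\|A_t^{-1}T_t\theta\|^2\le C\langle\theta,T_t\theta\rangle\le C\sum_{s\le N}\langle\theta,\xi_s\rangle^2 .$$
The last sum has expectation at most $4N\alpha/n$. By Markov's inequality, the probability is at most $Cm\eta$.

A union bound over the $K-1$ opponents of $y$ finishes the proof. ∎

### C.2 Proof of Theorem 3.5(b)

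Let $N=\lfloor1/(4\beta)\rfloor$, so that $N\ge\max\{2,1/(8\beta)\}$. Let $n$ be a multiple of $2^{N\lceil K/2\rceil}$. Index the features by sign arrays $\omega\in\{\pm1\}^{\lceil K/2\rceil\times N}$, using each array equally often.

Every sign array $s$ of the same shape defines a distribution as follows. Draw $y$ uniformly, put $l=\lceil y/2\rceil$, and draw $J$ uniformly from $\{1,\dots,N\}$. Given these, the features are independent bits with means
$$\tfrac12+\tfrac14(-1)^ys_{lJ}\,\omega_{lJ}.$$

We first check admissibility. Put $\bar\omega_l=\frac1N\sum_js_{lj}\omega_{lj}$. Then $\mu_y=\frac12+\frac14(-1)^y\bar\omega_l$ has entries in $[\frac14,\frac34]$, and $\sigma_i^2\ge3/16$. The vectors $\bar\omega_l$ are orthogonal with $\|\bar\omega_l\|^2=1/N$. By (2), $D_{kj}\ge1/(4N)\ge\beta$.

Each entry of $\theta_{kj}$ depends on $\omega$ only through the averages $\bar\omega_l$. It is therefore unchanged by permutations of $(s_{lj}\omega_{lj})_{j\le N}$. It follows that $\mathbb E[L_{kj}\mid y,J]$ does not depend on $J$. Independence of the features given $(y,J)$ now gives $\alpha=O(1)$.

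Choose $s$ uniformly at random. With probability at least $2/3$, the test label has $2l\le K$, so that both $2l-1$ and $2l$ are classes. In that case, no training example shares its pair $(l,J)$ with probability $(1-\frac2{KN})^m$.

On this event, the training set is independent of $s_{lJ}$. Given $(l,J)$, the test input depends on $y$ only through the uniform sign $(-1)^ys_{lJ}$. The two labels thus remain equally likely given everything the learner sees. Its risk, averaged over $s$, is at least
$$\frac23\cdot\frac12\Big(1-\frac2{KN}\Big)^m\ge\frac13e^{-4m/(KN)}\ge\frac13e^{-32\beta m/K}.$$
Some $s$ attains at least this average. ∎
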